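# The Critical Run Length for Local Stabilization of Nonlinear Weakly Hard Real-Time Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear plant is controlled over a channel that guarantees $n$ consecutive successful transmissions in every window of $m$, and the actuator holds the last input. We ask for the least $n$ that permits local exponential stabilization for every $m$ at a fixed sampling period. The sampled linearization is assumed to be stabilizable, with no eigenvalue on the unit circle other than $1$. For a single input and $d\ge1$ unstable sampled poles, the answer is $d$ if no non-leading coefficient of their monic polynomial is positive, and $d+1$ otherwise. Static linear feedback attains this number, and no controller with memory, a clock or acknowledgements does better. For $d\ge2$ and fast sampling, runs of length at most $d$ force a sampling period of order at most $1/m$. For several inputs, we determine the number to within one and characterize when it equals one.

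**Keywords:** Control over networks, weakly hard real-time constraints, sampled-data systems, fundamental limitations

## 1. Introduction

A control loop that shares a network or a processor loses some of its updates. Weakly hard real-time (WHRT) constraints (Bernat et al., 2001) describe these losses by a guarantee for each window of $m$ transmissions. One type promises $n$ successes anywhere in the window, and another promises $n$ successes in a row.

For linear plants and a given constraint, stability tests are due to Blind and Allgöwer (2015), Maggio et al. (2020) and Vreman et al. (2021). Design conditions are given by Linsenmayer et al. (2021) and Lang et al. (2024). Alves Lima et al. (2025) characterize stabilizability of a given switched linear system under arbitrary switching by a hierarchy of matrix inequalities. These numerical tests treat one constraint at a time. Jungers et al. (2018) decide controllability under constrained losses, where the input may depend on the whole loss sequence.

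For nonlinear plants, Hertneck et al. (2020, 2021) showed that WHRT information enlarges the sampling period certified for an emulated controller. The theorem of Hertneck et al. (2020) still requires the longest interval between updates to stay below a constant $T_{\max}$. For fixed $n$ and fixed Lyapunov parameters, the certified period therefore shrinks like $1/m$, whether or not the successes come in a row. This raises a question: how many successes in a row free the sampling period from the window length altogether?

In this paper, we answer the question for local exponential stabilization, assuming that the sampled linearization is stabilizable and has no undamped oscillation. The answer is exact for one input and correct to within one for several inputs. Stable poles and integrators do not count. In the single-input case, the last transmission of the run can be saved exactly when the unstable poles satisfy a sign condition. As a consequence, slower sampling can shorten the required run.

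The basic upper bound is the classical deadbeat argument. Feng and Tesi (2017) use its dual, with consecutive measurements, under denial of service. We handle integrators by low-gain feedback (Lin, 1999). The contributions are the sign condition and the matching lower bounds for all causal controllers. These bounds use functions of Chetaev type (Khalil, 2002) and dropout sequences that begin a run and then abort it.

Section 2 states the problem. Section 3 constructs stabilizing gains and destabilizing dropout sequences, and Section 4 derives the main results. Examples and a conclusion follow in Sections 5 and 6. The longer proofs are in the appendices.

**Notation.** $\mathbb N$ denotes the positive integers. The letter $C$ denotes positive constants that may change from line to line. Standard facts on canonical forms, Riccati equations and sampling can be found in Sontag (1998).

## 2. Setup

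### 2.1 Control System

Consider the plant
$$\dot x=f_p(x,u),\qquad x\in\mathbb R^{n_x},\quad u\in\mathbb R^{n_u},\tag{1}$$
where $f_p$ is continuously differentiable and $f_p(0,0)=0$. Fix a sampling period $h>0$ and write $x_k=x(kh)$. During slot $k$, that is, on $[kh,(k+1)h)$, the input has the constant value $u_k$.

A binary sequence $\nu=(\nu_k)_{k\ge0}$ describes the channel. If $\nu_k=1$, the transmission succeeds and the controller sets $u_k$. If $\nu_k=0$, there is a dropout and $u_k=u_{k-1}$.

A *causal controller* sets $u_k$ as an arbitrary function of $x_0$ and $\nu_0,\dots,\nu_{k-1}$. This covers all deterministic controllers with memory, a clock or acknowledgements. The simplest case is static linear feedback, which sends $Kx_k$ in every slot.

### 2.2 Weakly Hard Real-Time Constraints

We write $\nu\vdash\eta$ if $\nu$ satisfies the constraint $\eta$.

**Definition 1** (cf. Bernat et al., 2001). A sequence satisfies

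- $(n,m)$ if every window of $m$ slots contains at least $n$ successes;
- $\langle n,m\rangle$ if every such window contains $n$ consecutive successes;
- $\overline{\langle n,m\rangle}$ if no such window contains $n$ consecutive dropouts.

Here $1\le n\le m$. Note that $\langle n,m\rangle$ also permits runs shorter than $n$. When a run begins, the controller generally cannot know whether it will be completed.

**Definition 2.** A controller *stabilizes asymptotically under $\eta$* if for every $\epsilon>0$ there is $\delta>0$ with the following property. For all $\|x_0\|\le\delta$ and all $\nu\vdash\eta$ with $\nu_0=1$, the quantity $\|x(t)\|+\|u(t)\|$ stays below $\epsilon$ and tends to zero. The controller *stabilizes exponentially* if there are $C,\alpha>0$ such that this quantity is at most $Ce^{-\alpha t}\|x_0\|$ for all such $\nu$ and all $x_0$ near zero.

### 2.3 The Unstable Part of the Plant

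Let $(A,B)$ be the linearization of (1) at the origin, and put
$$\Phi=e^{Ah},\qquad\Gamma=\int_0^he^{At}B\,dt .$$

**Assumption 3.** The pair $(\Phi,\Gamma)$ is stabilizable, and $\Phi$ has no eigenvalue of modulus one other than $1$.

Choose coordinates $x=(x^s,x^c,x^a)$ in which $A=\operatorname{diag}(A_s,A_c,A_a)$, where the blocks have eigenvalues with negative, zero and positive real part, respectively. Partition $B$, $\Phi$ and $\Gamma$ accordingly. Let $d=\dim x^a$ and
$$\chi(z)=\det(zI-\Phi_a)=z^d-p_1z^{d-1}-\dots-p_d.\tag{2}$$
Let $\mu$ be the least $j$ for which $[\Gamma_a,\Phi_a\Gamma_a,\dots,\Phi_a^{j-1}\Gamma_a]$ has rank $d$, with $\mu=0$ if $d=0$. Then $\mu\le d$, with equality if $n_u=1$.

### 2.4 Problem Statement

The *critical run length* $n^*$ is the least $n\in\mathbb N$ such that, for every $m\ge n$, some causal controller stabilizes (1) exponentially under $\langle n,m\rangle$. Our goal is to compute $n^*$. The period $h$ is fixed. The controller, the decay rate and the region of attraction may depend on $m$.

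## 3. Stabilizing Gains and Destabilizing Dropouts

We begin with three situations in which static feedback suffices.

**Proposition 4.** Let Assumption 3 hold, together with one of the following conditions:

(a) $n=\mu+1$;

(b) $n_u=1$, $n=d\ge1$ and $p_1,\dots,p_d\ge0$;

(c) $n=\mu=1$ and all eigenvalues of $\Phi_a$ are real and positive.

Then, for every $m\ge n$, a static linear feedback stabilizes (1) exponentially under $\langle n,m\rangle$. For a linear plant, it does so globally.

**Proof.** See Appendix A.

For the lower bounds, we follow the velocity of the plant. Let $q_k$ be its unstable component just before slot $k$, and let $v_k$ be the input increment. To first order,
$$q_{k+1}=\Phi_a(q_k+B_av_k),\qquad u_k=u_{k-1}+v_k,\qquad v_k=0\ \text{ if }\nu_k=0.\tag{3}$$
The state of this model is $\zeta_k=(q_k,u_{k-1})$. We have $\Gamma_a=A_a^{-1}(\Phi_a-I)B_a$, and the factor in front of $B_a$ is invertible and commutes with $\Phi_a$. Hence the pair $(\Phi_a,\Phi_aB_a)$ also has controllability index $\mu$.

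**Definition 5.** A Lipschitz function $P(\zeta)$, positively homogeneous of degree one, is an *$(n,M)$-obstruction* if the following hold for (3) with some $c\ge0$.

(i) From every $\zeta_0$, the channel can choose its entries one at a time, knowing the past increments, so as to complete a *round* of $\ell\le M$ slots. Whatever increments occur, the round ends with $n$ successes and
$$P(\zeta_\ell)\ge P(\zeta_0)+c\max_{k\le\ell}\|q_k\|.$$

(ii) There is a state $\zeta^*$ from which $n$ successes always lead to
$$P(\zeta_n)\ge1+c\max_{k\le n}\|q_k\|.$$

The obstruction is *strict* if $c>0$.

**Proposition 6.** Let Assumption 3 hold, let an $(n,M)$-obstruction exist, and let $m\ge M+n$. Then no causal controller stabilizes (1) exponentially under $\langle n,m\rangle$. If moreover the obstruction is strict, $n_u=1$ and $A$ has no eigenvalue on the imaginary axis, then none stabilizes asymptotically.

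**Proof.** See Appendix B.

**Proposition 7.** Let Assumption 3 hold. An $(n,M)$-obstruction exists for some $M$ in each of the following cases:

(a) $n<\mu$;

(b) $n=1$ and $\Phi_a$ has an eigenvalue outside $(1,\infty)$;

(c) $n_u=1$ and $n<d$;

(d) $n_u=1$, $n=d$ and $p_i<0$ for some $i$.

In cases (c) and (d), it can be chosen strict.

**Proof.** See Appendix C.

The role of the signs can be seen in the controller canonical form. For $n_u=1$, a change of basis turns $q_k$ into a *register* $\rho_k=(b_{k-d},\dots,b_{k-1})$ with
$$b_k=p_1b_{k-1}+\dots+p_db_{k-d}+v_k.\tag{4}$$
A success lets the controller write any entry, and a dropout continues the recurrence. With $d$ successes the controller can clear the register. This stops the unstable motion, but possibly at the wrong equilibrium.

To move between equilibria, the controller must write a nonzero entry and clear it later. If all $p_i\ge0$, intervening dropouts change the size of the resulting displacement but not its sign. If some $p_i<0$, aborted runs can reverse the sign.

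## 4. Stabilizability Results

### 4.1 Plants with Several Inputs

**Theorem 8.** Under Assumption 3,
$$\mu\le n^*\le\mu+1 .$$
Moreover, $n^*=1$ if and only if $\operatorname{rank}\Gamma_a=d$ and all eigenvalues of $\Phi_a$ are real and positive. This includes the case $d=0$.

**Proof.** The bounds follow from Propositions 4(a), 6 and 7(a). The rank condition means $\mu\le1$. The two conditions are therefore sufficient by Proposition 4(a),(c), and necessary by Propositions 6 and 7(a),(b). ∎

This also settles the corresponding question for the other two constraint types.

**Corollary 9.** Let Assumption 3 hold and fix $n\in\mathbb N$. Exponential stabilization under $(n,m)$ is possible for every $m\ge n$ if and only if $n^*=1$. The same condition is necessary and sufficient for exponential stabilization to be possible under each constraint of type $\overline{\langle\cdot,\cdot\rangle}$.

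**Proof.** The constraint $(n,m)$ implies $\langle1,m\rangle$, which implies $(n,nm)$. The constraints $\overline{\langle j,m\rangle}$ and $\langle1,j\rangle$ admit the same sequences. ∎

Thus, if $n^*>1$, no fixed number of scattered successes can replace a run.

### 4.2 The Exact Run Length for a Single Input

**Theorem 10.** Let Assumption 3 hold with $n_u=1$ and $d\ge1$. Then
$$n^*=\begin{cases}d&\text{if }p_1,\dots,p_d\ge0,\\ d+1&\text{otherwise.}\end{cases}$$
For $m\ge n\ge n^*$, static linear feedback stabilizes exponentially under $\langle n,m\rangle$. If $n<n^*$ and $A$ has no eigenvalue on the imaginary axis, then for all large $m$ no causal controller stabilizes even asymptotically.

**Proof.** Here $\mu=d$, and $\langle n+1,m\rangle$ implies $\langle n,m\rangle$. The positive statements follow from Proposition 4(a),(b). The negative ones follow from Propositions 6 and 7(c),(d). ∎

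**Remark 11.** Since $p_d=(-1)^{d-1}e^{h\operatorname{tr}A_a}$, the sign condition always holds for $d=1$ and never for even $d$. For $d\ge2$, it also fails if $h|\operatorname{Im}s|<\pi/2$ for all eigenvalues $s$ of $A_a$. In that case the roots of $\chi$ have positive real parts, so its coefficients alternate in sign and $p_2<0$.

### 4.3 The Admissible Sampling Period

Below the critical run length, fast sampling cannot compensate for long outages.

**Theorem 12.** Let $n_u=1$ and $d\ge2$. Let $(A,B)$ be stabilizable, and let $A$ have no nonzero eigenvalue on the imaginary axis. There are $h_0,T>0$, depending only on $(A,B)$, such that the following hold for all $h\le h_0$.

(a) If $n\ge d+1$, then for every $m\ge n$ a static linear feedback stabilizes (1) exponentially under $\langle n,m\rangle$.

(b) If $n\le d$ and some causal controller stabilizes (1) exponentially under $\langle n,m\rangle$, then $h<T/m$. If $A$ is invertible, the same holds for asymptotic stabilization.

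**Proof.** See Appendix D.

For these plants and $n\le d$, the order $1/m$ of the emulation bounds cannot be improved by any controller in the range $h\le h_0$. With $n=d+1$, the restriction disappears.

## 5. Examples

The plant $\dot x=x^2-x^3+u$ studied by Hertneck et al. (2020) has $d=0$. Hence $n^*=1$, and local exponential stabilization is possible for every period and every constraint in Definition 1. Their analysis concerns a different property, namely global stability for a prescribed gain.

For a controllable single-input linearization with real poles, Assumption 3 holds at every $h$. The pole pattern $0,0,\pm\omega$ of an inverted pendulum on a cart gives $n^*=1$. The pattern $0,0,\pm\omega_1,\pm\omega_2$ of a double pendulum gives $n^*=3$. For the latter, three successes in a row suffice for every window length, while no fixed number of scattered successes does. Deadbeat control of the four modes that are not stable would require five in a row.

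Finally, consider
$$y^{(3)}=4\ddot y-6\dot y+4\sin y+u .$$
The poles are $2$ and $1\pm\mathrm i$, and Assumption 3 holds unless $h$ is a multiple of $\pi$. Expanding (2) gives
$$p_1=e^h(e^h+2\cos h),\qquad p_2=-e^{2h}(1+2e^h\cos h),\qquad p_3=e^{4h}.$$
Thus $n^*=3$ if $e^{-h}\le-2\cos h\le e^h$, and $n^*=4$ otherwise. At $h=2$, static linear feedback stabilizes under $\langle3,m\rangle$ for every $m$. At the shorter period $h=1$, no causal controller does so once $m$ is large, even asymptotically.

## 6. Conclusion

Under Assumption 3, the run length needed for local exponential stabilization with arbitrarily long windows is within one of the controllability index of the unstable modes. For one input, the signs of the coefficients of $\chi$ decide between the two values, and static linear feedback is optimal. We have not decided between the two values for several inputs with $\mu\ge2$, and we have not treated undamped oscillations.

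## Appendix A

All three designs reduce to integrators driven through an unknown filter of finite memory.

**Lemma 13.** Let $N$ be nilpotent, $(N,G)$ controllable, $m\in\mathbb N$ and $\bar W>0$. There are a matrix $H$ and constants $C$ and $\varrho<1$ with the following property. Suppose that for all $k\ge m$,
$$s_{k+1}=(I+N)s_k+G\sum_{j=0}^mW_{k,j}Hs_{k-j},\qquad\|W_{k,j}\|\le\bar W,$$
and that $\Omega_k=\sum_{i=k}^{k+m-1}\sum_jW_{i,j}$ satisfies $\Omega_k+\Omega_k^\top\succeq I$. Then $\|s_k\|\le C\varrho^k\max_{i\le m}\|s_i\|$.

**Proof.** Take a Jordan basis consisting of chains $t,Nt,N^2t,\dots$. For $\delta\in(0,1]$, let $D$ multiply each basis vector $N^it$ by $\delta^i$. Then $DND^{-1}=\delta N$ and $DG=G_0+O(\delta)$, where $G_0$ agrees with $G$ modulo $\operatorname{im}N$. By the Hautus test, $(N,G_0)$ is controllable. Hence there is $X\succ0$ with
$$m(N^\top X+XN)-XG_0G_0^\top X=-I .$$
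Put $H=-\delta G_0^\top XD$ and $z_k=Ds_k$. Then
$$z_{k+1}-z_k=\delta Nz_k-\delta\,(G_0+O(\delta))\sum_jW_{k,j}G_0^\top Xz_{k-j}.\tag{A.1}$$

Use the norm $\|z\|_X=(z^\top Xz)^{1/2}$. Fix $k\ge2m$ and let $Z=\max_{k-2m\le i\le k}\|z_i\|_X$. By (A.1), $z_i-z_k=O(\delta Z)$ for $|i-k|\le m$. Summing (A.1) over $m$ steps gives
$$z_{k+m}=(I+\delta\Lambda_k)z_k+O(\delta^2Z),\qquad\Lambda_k=mN-G_0\Omega_kG_0^\top X .$$
The implied constants are independent of the weights. The matrices $\Lambda_k$ are uniformly bounded and satisfy $\Lambda_k^\top X+X\Lambda_k\preceq-I$. Thus $\|z_{k+m}\|_X\le(1-\gamma\delta)Z$ for some $\gamma>0$ and all small $\delta$. Fixing such a $\delta$ and iterating proves the claim. ∎

**Proof of Proposition 4.** We first treat the linearized plant, for an arbitrary initial pair $(x_0,u_{-1})$ and any $\nu\vdash\langle n,m\rangle$, allowing $\nu_0=0$. In each case below, the weights $W_{k,j}$ depend only on $\nu_{k-m},\dots,\nu_k$. They are therefore bounded independently of $H$.

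*Case (a).* The Brunovský form provides $K_a$ with $(\Phi_a+\Gamma_aK_a)^\mu=0$. Put $E=(I-\Phi_a)^{-1}\Gamma_a$ and send
$$\bar u_k+K_a(x_k^a-E\bar u_k),\qquad\bar u_k=Hx^c_k .$$
If $x^c$ is absent, take $\bar u_k=0$.

Regard $\bar u$ as an external signal for the subsystem with state $(x^a_k,u_{k-1})$. When $\bar u=0$, a run of $\mu$ successes makes $x^a$ zero, and one more makes the held input zero. Any $m$ slots thus erase the initial state of the subsystem. For $k\ge m$, both $x_k^a$ and $u_k$ are therefore linear in $\bar u_{k-m},\dots,\bar u_k$. Write $u_k=\sum_jW_{k,j}\bar u_{k-j}$.

A constant $\bar u$ admits the constant solution $(E\bar u,\bar u)$, so $\sum_jW_{k,j}=I$. Lemma 13 applies with $s=x^c$, $N=\Phi_c-I$ and $G=\Gamma_c$.

*Case (b).* Let $n_c=\dim x^c$ and let $\nabla$ be the backward difference. In controller canonical form, $(x_k^c,x_k^a)$ becomes $(y_{k-n_c-d},\dots,y_{k-1})$, where
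$$\nabla^{n_c}y_k-\sum_{i=1}^dp_i\nabla^{n_c}y_{k-i}=u_k .$$
Put $b_k=\nabla^{n_c+1}y_k$ and $s_k=(y_{k-n_c-1},\dots,y_{k-1})$. Then $s_{k+1}=(I+N)s_k+Gb_k$ is the controller canonical form for $(z-1)^{n_c+1}$. Since $d\ge1$, both $s_k$ and $b_k-u_k$ are linear functions of $x_k$. A static linear feedback therefore achieves $b_k=Hs_k$ at every success.

At a dropout with $k\ge1$, the identity $u_k=u_{k-1}$ gives $b_k=\sum_ip_ib_{k-i}$. For $k\ge m$, the slots $k-m+1,\dots,k$ contain $d$ consecutive successes. Induction from that run yields
$$b_k=\sum_jW_{k,j}Hs_{k-j},\qquad W_{k,j}\ge0,$$
because all $p_i\ge0$. At a success the weights sum to one. Hence $\Omega_k\ge1$, and Lemma 13 applies.

*Case (c).* Choose $S$ such that the matrix with row blocks $\Gamma_a$ and $S$ is invertible. Introduce the new input
$$b_k=\big((\Phi_a-I)x_k^a+\Gamma_au_k,\ Su_k\big),$$
whose first block equals $x^a_{k+1}-x^a_k$. For $s=(x^c,x^a)$ we obtain $s_{k+1}=(I+N)s_k+Gb_k$. The matrix $N$ is block triangular with diagonal blocks $\Phi_c-I$ and $0$, so it is nilpotent. The pair $(N,G)$ is controllable by feedback equivalence.

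Use the static feedback that gives $b_k=Hs_k$ at successes. At a dropout with $k\ge1$, we have $b_k=Qb_{k-1}$ with $Q=\operatorname{diag}(\Phi_a,I)$. Thus $b_k=Q^jHs_{k-j}$ for $k\ge m$, where $k-j$ is the latest success and $j<m$.

The eigenvalues of $\Phi_a$ are real and exceed one. We may therefore choose the basis for $x^a$ so that $\Phi_a$ is triangular, with off-diagonal entries so small that $Q^j+(Q^j)^\top\succeq I$ for $0\le j<m$. Lemma 13 applies again.

*The nonlinear plant.* In all cases $s_k$ decays exponentially. So do $x^c_k$, $x^a_k$ and $u_k$, and hence $x_k^s$. The estimates are uniform in $\nu$, which proves the claim for linear plants.

Choose $\ell$ such that the transition matrix for $(x_k,u_{k-1})$ over the first $\ell$ slots of any admissible sequence has norm at most $1/4$. These finitely many matrices are the Jacobians at zero of the corresponding nonlinear transition maps. On a common ball around zero, those maps therefore at least halve the norm. Tails of admissible sequences are admissible, so this can be iterated. Gronwall's inequality bounds the solution at intermediate times. ∎

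## Appendix B

**Proof of Proposition 6.** Suppose that a stabilizing controller exists. We are free to choose an auxiliary value $u_{-1}$. Put
$$\varphi_k=f_p(x_k,u_{k-1}),\qquad q_k=\varphi^a_k,\qquad v_k=u_k-u_{k-1}.$$
Within slot $k$, the velocity solves $\dot\varphi=\partial_xf_p(x(t),u_k)\varphi$. At the start of the slot, it jumps by $f_p(x_k,u_k)-f_p(x_k,u_{k-1})$. Hence, for every $\epsilon>0$,
$$\varphi_{k+1}=\Phi(\varphi_k+Bv_k)+r_k,\qquad\|r_k\|\le\epsilon\,(\|\varphi_k\|+\|v_k\|),\tag{B.1}$$
provided that $x(t)$, $u(t)$ and $u_{-1}$ stay in a sufficiently small ball.

Since $A_a$ is invertible, the inverse function theorem gives, for small $\sigma>0$, a pair $(x_0,u_{-1})$ with
$$\zeta_0=\sigma\zeta^*,\qquad\|x_0\|+\|u_{-1}\|+\|\varphi_0\|\le C\sigma .$$

We now construct $\nu$. Its first round consists of $n$ successes. In each later round, start a copy of (3) at the true value of $\zeta$, drive it with the true increments, and choose $\nu$ by Definition 5(i). Each round has at most $M$ slots and ends with $n$ successes, so $\nu\vdash\langle n,m\rangle$.

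Every prefix built in this way has an admissible continuation. By causality, the stability bounds apply throughout the construction. In particular, (B.1) holds for all $k$ if $\sigma$ is small enough.

Within a round, the true state differs from the solution of (3) by at most $C\sum\|r_k\|$, summed over that round. Apply Definition 5(ii), scaled by $\sigma$, to the first round, and Definition 5(i) to the others. Since $P$ is Lipschitz, at the end $\ell$ of any round we obtain
$$P(\zeta_\ell)\ge\sigma+\frac c{M+1}\sum_{k\le\ell}\|q_k\|-C\sum_{k<\ell}\|r_k\|.\tag{B.2}$$
Here and below, $C$ is independent of $\ell$ and of small $\epsilon$ and $\sigma$.

If the controller stabilizes exponentially, then $\sum_k(\|\varphi_k\|+\|v_k\|)\le C\sigma$. For small $\epsilon$, (B.1) and (B.2) give $P(\zeta_\ell)\ge\sigma/2$ at the end of every round. This contradicts $\zeta_\ell\to0$.

For the second claim, $\Phi_aB_a$ is a nonzero column, so (B.1) gives
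$$\|v_k\|\le C(\|q_k\|+\|q_{k+1}\|+\|r_k\|).$$
Since $\Phi_s$ is Schur stable, (B.1) also gives
$$\sum_{k<\ell}\|\varphi_k^s\|\le C\sigma+C\sum_{k<\ell}(\|v_k\|+\|r_k\|).$$
There is no central component. Insert these two estimates into the bound for $r_k$ and absorb the term $C\epsilon\sum\|r_k\|$ on the left. This yields
$$\sum_{k<\ell}\|r_k\|\le C\epsilon\Big(\sigma+\sum_{k\le\ell}\|q_k\|\Big).$$
As $c>0$, (B.2) again gives $P(\zeta_\ell)\ge\sigma/2$ for small $\epsilon$, which is a contradiction. ∎

## Appendix C

Registers carry the maximum norm.

**Lemma 14.** Let $R\ge1$. Run the recurrence $b_k=\sum_ip_ib_{k-i}$ from a register $\rho$, and stop at the first new entry $\beta$ with $|\beta|\ge R\|\rho\|$. At most $M_R$ entries are generated, and they satisfy $h\sum|b_k|\le C_1|\beta|$. The constants $M_R$ and $C_1$ are independent of $\rho$, and $C_1$ is independent of $R$.

**Proof.** Let $L$ be the companion matrix of $\chi$. Its eigenvalues lie outside the closed unit disc, so $\sum_{j\ge0}\|L^{-j}\|<\infty$. Take $M_R\ge d$ with $\|L^{-M_R}\|\le1/R$. After $M_R$ steps, the register would consist of new entries and have norm at least $R\|\rho\|$, so the recurrence has stopped by then. At the stop, the register has norm $|\beta|$. Running the recurrence backwards gives the bound with $C_1=h\sum_{j\ge0}\|L^{-j}\|$. ∎

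**Proof of Proposition 7.**

*Case (a).* Since $n<\mu$, there is a row vector $\psi\ne0$ with $\psi\Phi_a^iB_a=0$ for $1\le i\le n$. Put $P=|\psi q|$. After $j$ dropouts and $n$ successes, its value is $|\psi\Phi_a^{j+n}q_0|$.

The sequence $\psi\Phi_a^iq_0$ obeys the recurrence of Lemma 14. Hence $|\psi\Phi_a^iq_0|\ge|\psi q_0|$ for some $i$ with $d\le i<d+M_1$. Taking $j=i-n$ proves (i) with $c=0$. For (ii), choose $q_0$ with $\psi\Phi_a^nq_0=1$.

*Case (b).* Let $\psi\Phi_a=\lambda\psi$ with $\psi\ne0$ and $\lambda\notin(1,\infty)$, taking $\psi$ real if $\lambda$ is real. Put
$$P(q,u)=\operatorname{Re}(\lambda^{-1}\psi q-\psi B_au).$$
By (3), a round of $j$ dropouts and one success changes $P$ by $\operatorname{Re}((\lambda^j-\lambda^{-1})\psi q_0)$, whatever the increment.

If $\lambda<-1$, this change is nonnegative for $j=0$ or $j=1$. If $\lambda$ is not real, the closure of the powers of $\lambda/|\lambda|$ is a group with at least three elements. Then $\sup_j\operatorname{Re}(\lambda^j\xi)=\infty$ for each complex $\xi$ with $|\xi|=1$. By compactness of the unit circle, some $j$ in a fixed finite range makes the change nonnegative. This proves (i) with $c=0$. For (ii), take $u_{-1}=0$ and $\operatorname{Re}\psi q_0=1$.

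*Case (c).* Use the form (4) and put $P=\|\rho\|$. Drop transmissions until Lemma 14 stops with $R=2$, and then allow $n$ successes. Since $n<d$, the entry $\beta$ is still in the register. Thus $\|\rho_\ell\|=\max_k\|\rho_k\|\ge2\|\rho_0\|$, and $P$ increases by at least $\frac12\max_k\|\rho_k\|$. For (ii), start from the register $(0,\dots,0,2)$.

*Case (d).* Since $\chi(1)\ne0$, we can define a linear function of $\zeta_k$ by
$$a_k=\frac h{\chi(1)}\Big(u_{k-1}-\sum_{i=1}^dp_i\sum_{j=1}^ib_{k-j}\Big).$$
Equation (4) gives $a_{k+1}=a_k+hb_k$. We call the entries written at successes *choices*. The first step is to establish the following property.

**(S)** There are $\theta\in(0,1]$, $C_2>0$ and two finite dropout patterns such that, for every register with newest entry $\beta$, one of the patterns satisfies both statements below.

- If all choices have modulus at most $\theta|\beta|$, the entries generated by the pattern satisfy $h\sum b_k\ge(C_1+2)|\beta|$.
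- If all choices before a given success have modulus at most $\theta|\beta|$, the entries generated before that success satisfy $h\sum|b_k|\le C_2|\beta|$.

Describe a pattern by gaps $g_1,\dots,g_r\in\{1,\dots,d\}$, where a gap $g$ means $g-1$ successes followed by one dropout. Require $g_1=d$ and $g_j+g_{j+1}>d$. Entries older than $\beta$ then play no role. If all choices are zero, each dropout finds at most one nonzero entry in the register, and the $j$th dropout produces
$$p_{g_1}\cdots p_{g_j}\,\beta.\tag{C.1}$$

Recall that $|p_d|>1$. If $p_d<-1$, the gaps $(d,\dots,d)$ give the sums $\beta\sum_{j=1}^rp_d^j$, whose coefficients are unbounded in both directions. If $p_d>1$, these coefficients tend to $+\infty$. In that case, take $i$ with $p_i<0$. The gaps $(d,i,d,\dots,d)$ give the coefficients $p_d+p_i\sum_{j=1}^{r-1}p_d^j$, which tend to $-\infty$.

We can thus fix two patterns, one for each sign of $\beta$, for which zero choices give $h\sum b_k\ge(C_1+3)|\beta|$. All entries depend linearly on $\beta$ and the choices. Property (S) follows for small $\theta$ and large $C_2$.

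Now put
$$R=dh+1+\frac{C_1+C_2+2}\theta,\qquad P=a+R\|\rho\|.$$
A round proceeds as follows.

1. Drop transmissions until Lemma 14 stops at an entry $\beta$ with $|\beta|\ge R\|\rho_0\|$.
2. Play the pattern from (S). If a choice exceeds $\theta|\beta|$ in modulus, abandon the pattern, allow $d-1$ further successes, and end the round.
3. If the pattern is completed, allow $d$ successes and end the round.

The round has bounded length and ends with $d$ successes. Step 1 lowers $a$ by at most $C_1|\beta|$. The last $d$ entries form $\rho_\ell$ and lower $a$ by at most $dh\|\rho_\ell\|$.

If the pattern is completed, then
$$P(\zeta_\ell)-P(\zeta_0)\ge2|\beta|+(R-dh)\|\rho_\ell\|-R\|\rho_0\|\ge|\beta|+\|\rho_\ell\|.$$
If it is abandoned, the large choice is still in the register, so $\|\rho_\ell\|\ge\theta|\beta|$. The definition of $R$ then gives
$$P(\zeta_\ell)-P(\zeta_0)\ge(R-dh)\|\rho_\ell\|-(C_1+C_2+1)|\beta|\ge|\beta|+\|\rho_\ell\|.$$
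In both cases, all entries before the last $d$ are bounded by $C|\beta|$. This proves (i) with $c>0$.

For (ii), start from $\rho_0=0$ and $a_0=1$. After $d$ successes, $P\ge1+\|\rho_d\|=1+\max_{k\le d}\|\rho_k\|$. ∎

## Appendix D

**Proof of Theorem 12.** Sampling preserves stabilizability for small $h$, so Assumption 3 holds. Part (a) follows from Proposition 4(a).

For part (b), it suffices to treat $n=d$. By Proposition 6, we need a strict $(d,M)$-obstruction with $M=O(1/h)$. We use the round from case (d) of Appendix C with different patterns. It is enough to make $C_1$, $C_2$ and $\theta$ independent of small $h$, and to show that steps 1 and 2 take $O(1/h)$ slots.

*Interpolation.* Let $Y$ be the $d$-dimensional solution space of the scalar differential equation with characteristic polynomial $\det(sI-A_a)$. The samples $y(kh)$ of any $y\in Y$ obey the recurrence of Lemma 14. Let $\Delta$ be the forward difference with step $h$. As $h\to0$, the linear map
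$$y\mapsto\big(h^{-j}\Delta^jy(0)\big)_{j=0}^{d-1}\tag{D.1}$$
converges to the isomorphism $y\mapsto(y^{(j)}(0))_{j=0}^{d-1}$. For small $h$, every register thus equals $(y(0),\dots,y((d-1)h))$ for a unique $y\in Y$. Dropouts generate the subsequent samples of $y$.

*Step 1.* Let $J(t)=\max_{[t,t+1]}|y|$. All modes are unstable and all norms on $Y$ are equivalent. Hence, for some $\alpha>0$ and all $t\le t'$,
$$J(t)\le Ce^{-\alpha(t'-t)}J(t'),\qquad\max_{[t,t+1]}|\dot y|\le CJ(t).$$
For small $h$, some sample in $[t,t+1]$ therefore has modulus at least $J(t)/2$. Also $J(0)\ge\|\rho\|$. The stopping time $t_*$ in Lemma 14 is thus at most $C(1+\log R)$, so $M_R\le C(1+\log R)/h$.

All samples up to $t_*$ have modulus at most $|\beta|$. If $t_*<1$, this bounds $h\sum|b_k|$ by $2|\beta|$. Otherwise $J(t_*-1)\le2|\beta|$, and hence $|y(t)|\le Ce^{-\alpha(t_*-t)}|\beta|$ on $[0,t_*]$. In both cases, $C_1$ can be chosen independently of $h$ and $R$.

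*Step 2.* As $h\to0$, we have $\chi(z)\to(z-1)^d$. The $p_i$ are therefore bounded, and $p_2\le-1/2$ for small $h$.

Play the gaps $(d)$ or $(d,2)$, followed by $d-1$ successes. With zero choices, (C.1) shows that the resulting register is
$$(p_d\beta,0,\dots,0)\qquad\text{or}\qquad(p_2p_d\beta,0,\dots,0).$$
The $(d-1)$th differences of these two registers have opposite signs and modulus at least $|\beta|/2$. Select the pattern for which the difference is nonnegative.

This part has at most $2d+1$ slots. We can thus fix $\theta$, independently of $h$, such that choices bounded by $\theta|\beta|$ keep all entries below $C|\beta|$ and leave a register with $(d-1)$th difference $\omega\ge|\beta|/4$. The second statement of (S) holds with $C_2$ independent of $h$.

Let $y_*\in Y$ satisfy $y_*^{(d-1)}(0)=1$ and $y_*^{(j)}(0)=0$ for $j<d-1$. Fix $\tau>0$ with $\int_0^\tau y_*\,dt>0$, and complete the pattern by $\lceil\tau/h\rceil$ dropouts.

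Let $y$ interpolate the register before these dropouts. The image of $h^{d-1}y$ under (D.1) is $(0,\dots,0,\omega)+O(h)|\beta|$. Consequently $h^{d-1}y=\omega y_*+o(1)|\beta|$ in $Y$, uniformly in the choices. The dropouts therefore contribute
$$h\sum b_k=h^{1-d}\Big(\omega\int_0^\tau y_*\,dt+o(1)|\beta|\Big).$$
The earlier slots of the pattern contribute $O(h)|\beta|$. Since $d\ge2$, the total is at least $(C_1+2)|\beta|$ for small $h$. This proves (S).

The constant $R$ is now bounded as $h\to0$, so a round has $M=O(1/h)$ slots. Choose $h_0$ and $T$ such that all the above estimates and $M+d\le T/h$ hold for $h\le h_0$. Proposition 6 excludes stabilization whenever $m\ge T/h$. ∎
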